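# Restricted likelihood and model averaging in normal mixed-effects models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This article gives finite-sample guarantees for restricted maximum likelihood in normal linear mixed-effects models, with no conditions on the design or on the sizes of the variances. In a correct model with $J$ variance components, the restricted likelihood ratio statistic is at most an absolute constant times $J$, apart from an exponential tail. For known error variance $\sigma^2$, the total mean squared error of the fitted predictor exceeds that of the best linear unbiased predictor by at most a constant times $J\sigma^2$. Likelihood-weighted averaging over $S$ such models, with common fixed effects and at least one correct candidate, adds a term of order $\sigma^2\log S$. Neither order can be improved. We also treat unknown $\sigma^2$, given enough residual degrees of freedom. If correlation matrices with condition number up to $\kappa$ are fitted, $J$ becomes $J\log(e\kappa)$, and this order is attained. No bound free of the design holds for ordinary maximum likelihood, or for restricted maximum likelihood with an unstructured covariance matrix.

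*Some key words:* Best linear unbiased prediction; Model averaging; Oracle inequality; Restricted maximum likelihood; Variance component.

## 1. INTRODUCTION

Prediction in a mixed-effects model usually proceeds by maximizing a likelihood, or the restricted likelihood of Patterson & Thompson (1971), and substituting the result into the best linear unbiased predictor. When the covariance structure is uncertain, several such fits may be averaged. Zhang et al. (2014) chose the weights by unbiased risk estimation and proved that their average is asymptotically as good as the best average of the same fits. They assumed that the covariance estimates converge and that their derivatives are small. This leaves a prior question: when is any average of likelihood-based fits close to the predictor one would use if the covariance were known?

Existing answers depend on the design. Exact risks are available in balanced problems (Efron & Morris, 1972). Otherwise the cost of estimating the covariance is assessed by expansions under regularity conditions (Kackar & Harville, 1984; Prasad & Rao, 1990; Das et al., 2004). The underlying likelihood theory concerns suitable roots of the likelihood equations as the information diverges (Miller, 1977; Jiang, 1996). Jiang (1997), who did not assume normality, proved consistency of the global maximizer in balanced models and used a sieve in unbalanced ones. The finite-sample theory of Spokoiny (2012) requires identifiability and moment conditions, and the bounds of Dicker & Erdogdu (2017) for one random-effect variance involve the spectrum of the design. Uniform validity of likelihood ratio inference near the boundary remains a difficulty (Shedden & Ekvall, 2026). Bellec & Yang (2019) obtained a risk bound free of the design, but for a different procedure and for unions of one-parameter ordered families.

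In this paper we show that, under normality, restricted maximum likelihood for variance components needs no regularity conditions. The components may be crossed, confounded or zero, and their number may grow with the sample size. A single inequality, Theorem 1, controls the whole likelihood surface. It yields the optimal order of prediction error and an oracle inequality for likelihood-based weights. For a bounded number of components it also shows that the global maximizer is uniformly consistent whenever any estimator based on the error contrasts is. We then show that the guarantee breaks down for ordinary maximum likelihood and for unstructured covariance matrices. In one design, no choice of weights rescues the three covariance structures used in the first example of Zhang et al. (2014). Averaging over bounds on the correlations does.

Passing from brackets to likelihood inequalities is classical (Wong & Shen, 1995), as is the analysis of penalized likelihood through Hellinger affinities (Barron & Cover, 1991). The new step is to construct brackets whose number does not involve the design. Its pruning argument is in the spirit of spectral sparsification (Batson et al., 2012), and its conclusion is analogous to the polynomial volume growth of the Hilbert geometry of a polytope (Vernicos, 2013). Neither result is used in the proofs.

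## 2. RESTRICTED LIKELIHOOD AND MODEL AVERAGING

Consider the model
$$y=\mu+\varepsilon=X\beta+Zb+\varepsilon,\qquad b\sim N(0,G),\quad \varepsilon\sim N(0,\sigma^2I_N),\tag{1}$$
where $b$ and $\varepsilon$ are independent, $\sigma^2>0$, and $X$ has rank $p<N$. The matrices $X$ and $Z$ are otherwise arbitrary. Let $F$ have $\nu=N-p$ orthonormal columns with $F'X=0$. The error contrasts are
$$z=F'y\sim N(0,\Sigma_0),\qquad \Sigma_0=\sigma^2I+F'ZGZ'F.$$

The best linear unbiased predictor of $\mu$ is $\tilde\mu=y-\sigma^2F\Sigma_0^{-1}z$. Write $R_0=E\|\tilde\mu-\mu\|^2$, where expectations are over both $b$ and $\varepsilon$. The error $\tilde\mu-\mu=\varepsilon-E(\varepsilon\mid z)$ is independent of $z$. Hence, whenever $y-\hat\mu$ is a function of $z$, the excess risk of $\hat\mu$ satisfies
$$\mathcal E(\hat\mu)\equiv E\|\hat\mu-\mu\|^2-R_0=E\|\hat\mu-\tilde\mu\|^2.\tag{2}$$

We write $A\preceq B$ if $B-A$ is nonnegative-definite. The letters $C$ and $c$ denote positive absolute constants whose values may change.

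**DEFINITION 1.** *Let $J\geqslant1$ and $\kappa\geqslant1$. A set $\mathcal C$ of nonnegative-definite matrices is of type $(J,\kappa)$ if it lies in an affine space of dimension at most $J$, and there are nonnegative-definite $K_0,\ldots,K_J$ such that each $\Sigma\in\mathcal C$ satisfies*
$$K(\theta)\preceq\Sigma\preceq\kappa K(\theta),\qquad K(\theta)=K_0+\sum_{j=1}^J\theta_jK_j,$$
*for some $\theta\in[0,\infty)^J$. Its complexity is $d=J\log(e\kappa)$.*

A model with $J$ variance components, $G=\sum_j\theta_jG_j$ with $\theta_j\geqslant0$ and $G_j\succeq0$, has type $(J,1)$, so $d=J$. This covers nested and crossed analysis-of-variance models. It also covers longitudinal models $G=\mathrm{diag}(D,\ldots,D)$ in which the $k\times k$ matrix $D$ is diagonal or a multiple of the identity. For correlated effects define
$$\mathcal D_\kappa=\{D:\Lambda\preceq D\preceq\kappa\Lambda\text{ for some diagonal }\Lambda\succeq0\}.$$
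This set has type $\{k(k+1)/2,\kappa\}$ and contains every $D$ whose correlation matrix has condition number at most $\kappa$.

The type is preserved by forming $G$ from $D$, and by maps $G\mapsto B+MGM'$ with $B\succeq0$. It is also preserved by taking closures, since the set of all $K(\theta)$ is closed. An unknown error variance is one further component.

Let $f_\Sigma$ be the $N(0,\Sigma)$ density, so that $f_\Sigma(z)$ is the restricted likelihood. Put
$$\ell(\Sigma)=\log\frac{f_\Sigma(z)}{f_{\Sigma_0}(z)},\qquad \delta(A,B)=\log\det\frac{A+B}{2}-\frac12\log\det(AB).$$
The divergence $\delta$ measures how well two covariances can be distinguished, because $\int(f_Af_B)^{1/2}=\exp\{-\delta(A,B)/2\}$.

**THEOREM 1.** *There is an absolute constant $C_0\geqslant1$ with the following property. If $\mathcal C$ is a set of positive-definite matrices of type $(J,\kappa)$ and $z\sim N(0,\Sigma_0)$, where $\Sigma_0$ is positive-definite and need not belong to $\mathcal C$, then*
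$$E\sup_{\Sigma\in\mathcal C}\exp\left\{\frac12\ell(\Sigma)+\frac18\delta(\Sigma,\Sigma_0)\right\}\leqslant\exp(C_0d).$$

Throughout, a likelihood estimator means a measurable global maximizer. If $\Sigma_0\in\mathcal C$, the restricted maximum likelihood estimator $\hat\Sigma$ has $\ell(\hat\Sigma)\geqslant0$, and Markov's inequality gives
$$\mathrm{pr}\{4\ell(\hat\Sigma)+\delta(\hat\Sigma,\Sigma_0)>8(C_0d+x)\}\leqslant e^{-x}\qquad(x>0).\tag{3}$$
Thus one conservative critical value makes likelihood ratio regions valid for every design and every parameter value, including those on the boundary. Inequality (3) also gives the following result.

**COROLLARY 1.** *Let $\mathcal C_N$ be sets of positive-definite matrices with bounded complexity, for which $\hat\Sigma$ exists almost surely, and let $g_N$ be measurable real functions on them. If some function of $z$ estimates $g_N(\Sigma_0)$ consistently, uniformly over $\Sigma_0\in\mathcal C_N$, then so does $g_N(\hat\Sigma)$.*

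We turn to averaging, first with $\sigma^2$ known. The candidates $s=1,\ldots,S$, where $S\leqslant\infty$, share the fixed-effects matrix $X$. Candidate $s$ has a random-effects design $Z_{(s)}$ and a set of covariance matrices $G_{(s)}$ of type $(J_s,\kappa_s)$ and complexity $d_s$. Let $\mathcal K_s$ be the closure of the corresponding set of matrices $F'Z_{(s)}G_{(s)}Z_{(s)}'F$, and let $\mathcal C_s=\sigma^2I+\mathcal K_s$. The restricted likelihood vanishes at infinity on $\mathcal C_s$, so it has a maximizer $\hat\Sigma_s$.

Given nonrandom penalties $a_s\geqslant0$, define
$$\hat\mu_{(s)}=y-\sigma^2F\hat\Sigma_s^{-1}z,\qquad \hat w_s=\frac{f_{\hat\Sigma_s}(z)e^{-a_s}}{\sum_tf_{\hat\Sigma_t}(z)e^{-a_t}},\qquad \hat\mu(\hat w)=\sum_s\hat w_s\hat\mu_{(s)}.\tag{4}$$
The choice $a_s=J_s$ gives the smoothed AIC weights of Buckland et al. (1997), computed from the restricted likelihood. Leung & Barron (2006) analysed related weights for least squares fits. Let
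$$\mathrm{KL}_s=\inf_{\Sigma\in\mathcal C_s}E\{-\ell(\Sigma)\},\qquad \Psi=\log\Big\{2\sum_s\exp(C_0d_s-a_s/4)\Big\}.$$
Here $\mathrm{KL}_s$ is the Kullback–Leibler distance from the truth to candidate $s$, and is zero if that candidate is correct.

**THEOREM 2.** *Under (1) with $\sigma^2$ known, if $\Psi<\infty$, then*
$$\mathcal E\{\hat\mu(\hat w)\}\leqslant\sigma^2B,\qquad B=40\inf_s(\mathrm{KL}_s+a_s)+88\Psi.$$

For a single correct model, taking $a_1=0$ gives
$$E\|\hat\mu_{(1)}-\mu\|^2\leqslant R_0+C\sigma^2J\log(e\kappa).\tag{5}$$
This is a finite-sample bound on the total cost of estimating the covariance. For smoothed AIC weights, the excess risk is at most $C\sigma^2(\max_sd_s+\log S)$ if some candidate is correct. For $a_s=4\{C_0d_s+\log(1/\pi_s)\}$, with positive $\pi_s$ summing to one,
$$\mathcal E\{\hat\mu(\hat w)\}\leqslant C\sigma^2\inf_s\{\mathrm{KL}_s+d_s+\log(1/\pi_s)\}.$$

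Averaging also removes the need to know $\kappa$. Suppose that the longitudinal model is correct, with $D\in\mathcal D_{\kappa_0}$ for an unknown finite $\kappa_0$, and put $J=k(k+1)/2$. Take the candidates $\mathcal D_\kappa$ with $\kappa=e^{s-1}$ $(s=1,2,\ldots)$ and the penalties $a_s=4(C_0+1)Js$. Then $\Psi\leqslant\log2$, and a candidate with $s\leqslant2+\log\kappa_0$ is correct. For every design, therefore,
$$\mathcal E\{\hat\mu(\hat w)\}\leqslant C\sigma^2J\log(e\kappa_0).\tag{6}$$

Next we compare (4) with infeasible weights. Let $S$ be finite, and append any further predictors $\hat\mu_{(S+1)},\ldots,\hat\mu_{(S')}$ computed from $y$, such as maximum likelihood fits with other fixed effects. Write $L(w)=\|\sum_{s\leqslant S'}w_s\hat\mu_{(s)}-\mu\|^2$ for $w$ in the unit simplex $\mathcal W$, and extend $\hat w$ by zeros.

**COROLLARY 2.** *Under the conditions of Theorem 2,*
$$E\Big\{L(\hat w)-\inf_{w\in\mathcal W}L(w)\Big\}\leqslant\sigma^2(B+p+S').$$
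*If $R_0/\{\sigma^2(B+p+S')\}\to\infty$, then $L(\hat w)/\inf_{w\in\mathcal W}L(w)\to1$ in probability.*

When $\sigma^2$ is unknown, replace $\mathcal C_s$ by $\{\tau I+K:\tau>0,\ K\in\mathcal K_s\}$, and replace $J_s$ by $J_s+1$ in $d_s$ and $\Psi$. Write the maximizer as $\hat\Sigma_s=\hat\tau_sI+\hat K_s$, and use $\hat\tau_s$ for $\sigma^2$ in (4). Let
$$m=\min_s\{N-\mathrm{rank}(X,Z,Z_{(s)})\}.$$
If $m\geqslant1$, the residual sums of squares are positive almost surely, so the maximizers exist.

**THEOREM 3.** *Under (1) with $\sigma^2$ estimated in this way, suppose that candidate $s_0$ is correct and that $m\geqslant832(a_{s_0}+\Psi)$. Then*
$$\mathcal E\{\hat\mu(\hat w)\}\leqslant C\sigma^2(a_{s_0}+\Psi)N/m.$$

If a fixed fraction of the degrees of freedom is residual, this has the same order as the bound for known $\sigma^2$.

*Remark 1.* The constants have not been optimized, and the value of $C_0$ given by the proof is large. Neither the single-model fit nor the smoothed AIC weights use it. Our risks are averaged over normal random effects, and misspecification is charged through $\mathrm{KL}_s$. Zhang et al. (2014) condition on the random effects and use different weights, so their theorems are not special cases of ours.

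## 3. EXAMPLES

Three analytical examples show that the orders above are attained, and that both the use of restricted likelihood and the bound on $\kappa$ are needed. Together they prove the following theorem.

**THEOREM 4.** *Let $\sigma^2=1$ be known. There is an absolute constant $c>0$ such that the following statements hold.*

*(i) For every $J$, there is a model with $J$ variance components over which every predictor has maximum excess risk at least $cJ$. For all large $S$, there are $S$ one-component models over whose union every predictor has maximum excess risk at least $c\log S$.*

*(ii) There are random-intercept designs with one fixed effect and arbitrarily large $N$ for which the predictor based on ordinary maximum likelihood has excess risk at least $c\max(R_0,\log N)$.*

*(iii) There are designs with a random intercept and slope, covariate values $\pm1$, true correlation $1/2$ and arbitrarily large $N$ with the following property. Every data-dependent convex combination of the restricted maximum likelihood fits with scalar, diagonal and unstructured $D$ has excess risk at least $c\max(R_0,\log N)$.*

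*(iv) For all large $\kappa$ and every $J$ divisible by three, there is a correct model of type $(J,\kappa)$ whose restricted maximum likelihood predictor has excess risk at least $cJ\log\kappa$.*

*Example 1.* Take no fixed effects and $y_j=b_j+\varepsilon_j$ $(j=1,\ldots,J)$, with $b_j\sim N(0,\theta_j)$. Give the $\theta_j$ independent uniform priors on $\{0,1\}$. Then $\tilde\mu_j=\theta_jy_j/2$. By (2), the prior mean of the excess risk of any predictor is at least $JE\{\mathrm{var}(\tilde\mu_1\mid y_1)\}$, a positive constant times $J$.

The second claim of (i) follows from the familiar single-spike argument; compare Donoho et al. (1992). Let $N=S$, and let model $s$ have one random effect $b\sim N(0,\theta)$, acting on observation $s$ only. Take $\theta=\log S$ and $s$ uniform, and reveal $b$ to the predictor. With probability bounded away from zero, $\frac14\log S\leqslant b^2\leqslant\frac12\log S$.

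Given such a $b$, the posterior probability of index $t$ is proportional to $\exp(by_t-b^2/2)$. For the true index this quantity has mean at most $S^{1/2}$. The other $S-1$ quantities are independent, with mean one and variance at most $S^{1/2}$. The posterior probability of the true index therefore tends to zero in probability, uniformly in such $b$, and the conditional Bayes risk is at least $b^2\{1-o(1)\}$. Since $R_0\leqslant1$, this proves (i).

*Example 2.* Let $y_{ij}=\beta+b_i+\varepsilon_{ij}$, with $b_i\sim N(0,\theta)$ and true value $\theta=1$. Clusters $1,\ldots,n$ have one observation each. Cluster $0$ has $m_0=\lceil e^{18n}\rceil$ observations, with mean $\bar y_0$. Up to a term free of the parameters, minus twice the loglikelihood is
$$\log(1+m_0\theta)+\frac{m_0(\bar y_0-\beta)^2}{1+m_0\theta}+n\log(1+\theta)+\frac{\sum_{i=1}^n(y_i-\beta)^2}{1+\theta}.$$
At $(\beta,\theta)=(\bar y_0,0)$ this equals $Q=\sum_i(y_i-\bar y_0)^2$. All four terms are nonnegative, so the maximum likelihood estimator satisfies $\log(1+m_0\hat\theta)\leqslant Q$. Since $E(Q)\leqslant4n$, we have $Q\leqslant16n$, and hence $\hat\theta\leqslant e^{-2n}$, with probability at least $3/4$. The estimator is inconsistent although the number of clusters diverges.

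In the small clusters, $\hat\mu_i-\tilde\mu_i$ equals a common quantity plus $\{\hat\theta/(1+\hat\theta)-1/2\}y_i$. On the event above, it follows that $\|\hat\mu-\tilde\mu\|^2\geqslant\sum_i(y_i-\bar y)^2/16$, where $\bar y$ is the mean of $y_1,\ldots,y_n$. The sum is distributed as $2\chi^2_{n-1}$, so (2) gives excess risk at least $cn$ for large $n$. As $R_0\leqslant n+1$ and $\log N\leqslant20n$, this proves (ii). By (5), restricted maximum likelihood has bounded excess risk on the same designs.

*Example 3.* Take no fixed effects, so that ordinary and restricted likelihood coincide, and a random intercept and slope with covariance $D=\Gamma/2$. Clusters $1,\ldots,n$ have one observation at each of the covariate values $\pm1$. Cluster $0$ has $m_0=\lceil e^{18n}\rceil$ observations at each. The sufficient statistics are
$$z_i=2^{-1/2}Z_i'y_i\sim N(0,I+\Gamma),\qquad z_0=(2m_0)^{-1/2}Z_0'y_0\sim N(0,I+m_0\Gamma).$$
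Let the true $\Gamma$ have diagonal entries $2$ and off-diagonal entry $1$; it belongs to $\mathcal D_3$. Put $V=n^{-1}\sum_{i=1}^nz_iz_i'$ and $g=m_0^{-1/2}z_0$. For large $n$, the event
$$1\leqslant g_1\leqslant2,\qquad-2\leqslant g_2\leqslant-1,\qquad I\preceq V\preceq5I$$
has probability at least $c$, and we argue on this event. The estimator minimizes
$$Q(\Gamma)=n\log\det(I+\Gamma)+n\,\mathrm{tr}\{(I+\Gamma)^{-1}V\}+\log\det(I+m_0\Gamma)+z_0'(I+m_0\Gamma)^{-1}z_0.$$

Let $\Lambda=2\,\mathrm{diag}(g_1^2,g_2^2)/(m_0-1)$ and $\Gamma_1=gg'+\Lambda$. Then $\Lambda\preceq\Gamma_1\preceq m_0\Lambda$, so $\Gamma_1\in\mathcal D_{m_0}$. Moreover $\Gamma_1\preceq12I$ and $z_0z_0'\preceq I+m_0\Gamma_1\preceq13I+m_0gg'$, which give
$$Q(\Gamma_1)\leqslant16n+\log m_0+7.$$

Now suppose that $\Gamma_{12}\geqslant0$. Let $r\geqslant0$ be the correlation in $\Sigma=I+m_0\Gamma$, and put $v_j=\Sigma_{jj}(1-r^2)$. Since $\det\Sigma\geqslant v_1v_2$ and $z_{01}z_{02}<0$,
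$$Q(\Gamma)\geqslant\sum_{j=1}^2(\log v_j+z_{0j}^2/v_j)\geqslant\sum_{j=1}^2(\log z_{0j}^2+1)\geqslant2\log m_0+2.$$
For $n\geqslant3$ this exceeds $Q(\Gamma_1)$. Thus every maximizer of the likelihood has $\hat\Gamma_{12}<0$, whether it is taken over all covariance matrices or over $\mathcal D_\kappa$ with $\kappa\geqslant m_0$. The fitted correlation has the wrong sign.

The predictor in cluster $i\geqslant1$ is $2^{-1/2}Z_iPz_i$, where $P=I-(I+\Gamma)^{-1}$ has off-diagonal entry $\Gamma_{12}/\det(I+\Gamma)$. The true value of this entry is $1/8$. It is nonpositive for the scalar, diagonal and unstructured fits, and hence for each of their convex combinations. Since $V\succeq I$, every such combination has $\|\hat\mu-\tilde\mu\|^2\geqslant n/32$. Together with (2), $R_0\leqslant2n+2$ and $\log N\leqslant20n$, this proves (iii). In contrast, the average in (6) has bounded excess risk here.

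For (iv), fit $\mathcal D_\kappa$ and take the largest $n$ with $m_0\leqslant\kappa$. The excess risk is at least $c\log\kappa$. Now combine $J/3$ independent copies of the design, each with its own $D$. The likelihood factorizes and the excess risks add.

## APPENDIX

### *Notation and lemmas*

For positive-definite $A$ and $B$, let $\lambda_1\geqslant\cdots\geqslant\lambda_\nu$ be the eigenvalues of $A^{-1}B$. Then $\delta(A,B)=\sum_i\varphi(\lambda_i)$, where $\varphi(\lambda)=\log\cosh(\frac12\log\lambda)$ satisfies
$$\max\left\{\frac{|\log\lambda|}2-\log2,\ \frac12\Big(\frac{\lambda-1}{\lambda+1}\Big)^2\right\}\leqslant\varphi(\lambda)\leqslant\min\left\{\frac{|\log\lambda|}2,\ \frac{(\log\lambda)^2}8\right\}.\tag{A1}$$
We use the theorem of Sra (2016) that $\delta^{1/2}$ is a metric on the positive-definite matrices of any given order.

With $J$ fixed and $\log_+=\max(\log,0)$, define
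$$\Delta(A,B)=\sum_{i\leqslant\min(J,\nu)}\log_+\lambda_i=\max_W\log\frac{\det(W'BW)}{\det(W'AW)}.\tag{A2}$$
The maximum is over matrices $W$ of full column rank with at most $J$ columns, empty determinants being one. The second equality follows from eigenvalue interlacing.

By (A2), $\Delta$ satisfies the triangle inequality, is decreasing in $A$ and increasing in $B$, and vanishes if $B\preceq A$. Also $\Delta(A,\kappa A)\leqslant J\log\kappa$, and (A1) gives
$$\Delta(A,B)\leqslant2\delta(A,B)+2J.\tag{A3}$$

The quantities $\delta$ and $\Delta$, the order $\preceq$ and ratios of densities are invariant under nonsingular linear changes of coordinates. We write $[A,B]=\{\Sigma:A\preceq\Sigma\preceq B\}$. Finally, the inequality $\|u+v\|^2\geqslant\|u\|^2/2-\|v\|^2$ shows that every partitioned matrix $M\succeq0$ satisfies
$$M\succeq\mathrm{diag}(M_{11}/2,\,-M_{22}).\tag{A4}$$

The first lemma says that when no group of components can be deleted cheaply, the matrix controls the logarithms of their coefficients in the $\ell_1$ norm.

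**LEMMA A1.** *Let $M_j\succeq0$ $(j\in T)$, with $|T|\leqslant J$, and write $M_U=\sum_{j\in U}M_j$. Suppose that $A-M_T$ is positive-definite and that*
$$\Delta(A-M_U,A)\geqslant|U|\qquad\text{for all }U\subseteq T.\tag{A5}$$
*If $t_j>0$ and a positive-definite $B$ satisfies $B\succeq\sum_{j\in T}t_jM_j$, then*
$$\sum_{j\in T}\log_+t_j\leqslant8\Delta(A,B)+7J.$$

*Proof.* We may take $A=I$. Fix $h\geqslant4$ and put $\eta=e^{-h/2}<1/4$. Let $U=U_h=\{j:\log t_j>h\}$, and let $\rho_h$ be the number of eigenvalues of $B$ above $e^{h/2}$. Since $M_U\preceq e^{-h}B$, the number $\rho$ of eigenvalues of $M_U$ above $\eta$ is at most $\rho_h$. Diagonalize $M_U$ orthogonally, placing those $\rho$ eigenvalues in the first block.

For $V\subseteq U$, let $H_V=I-M_U+M_V\preceq I$. Applying (A4) to $M_V$, and using $(M_V)_{22}\preceq(M_U)_{22}\preceq\eta I$, we obtain
$$H_V\succeq\mathrm{diag}\{(H_V)_{11}/2,\ (1-2\eta)I\}.$$
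Hence (A5) gives
$$|U\setminus V|\leqslant\Delta(H_V,I)\leqslant-\log\det(H_V)_{11}+\rho\log2+4J\eta.\tag{A6}$$

Consider the polynomial $\det\{(I-M_U)_{11}+\sum_{j\in U}x_j(M_j)_{11}\}$. It has degree at most $\rho$ and equals one when all $x_j=1$. Its coefficients are nonnegative, as is seen by writing each matrix as a sum of nonnegative-definite matrices of rank one and applying the Cauchy–Binet formula. If $V$ is a uniformly random subset of $U$, it follows that $E\det(H_V)_{11}\geqslant2^{-\rho}$. Exponentiating (A6) and averaging over $V$ therefore yields
$$2^{-\rho}\leqslant2^\rho e^{4J\eta}\{(1+e^{-1})/2\}^{|U|}.$$

Thus $|U|\leqslant4\rho+11J\eta$. As $|U|\leqslant J$, we conclude that $|U_h|\leqslant4\min(\rho_h,J)+11Je^{-h/2}$ for $h\geqslant4$. Since $\int_0^\infty\min(\rho_h,J)\,dh=2\Delta(I,B)$,
$$\sum_j\log_+t_j=\int_0^\infty|U_h|\,dh\leqslant4J+8\Delta(I,B)+22e^{-2}J\leqslant8\Delta(I,B)+7J.\qquad\square$$

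**LEMMA A2.** *Let $K(\theta)$ be as in Definition 1, with $K_0$ positive-definite, and let $x\geqslant J$. The set of $K(\theta)$ satisfying $\Delta\{K(\theta),\Sigma_0\}\leqslant x$ and $\Delta\{\Sigma_0,K(\theta)\}\leqslant x$ is covered by at most $(Cx/J)^J$ intervals $[\underline K,\overline K]$, each having $\underline K$ positive-definite and $\Delta(\underline K,\overline K)\leqslant CJ$.*

*Proof.* Replacing any zero $K_j$ by $I$ enlarges the set, so assume that all $K_j\neq0$. Fix $K=K(\theta)$ in the set. For an index set $T$, write $K_{[T]}=K_0+\sum_{j\in T}\theta_jK_j$.

*Step 1: deleting redundant components.* Choose $T$ to minimize $\Delta(K_{[T]},K)+|T|$. Comparison with the full index set gives $\Delta(K_{[T]},K)\leqslant J$. Comparison with $T\setminus U$, followed by the triangle inequality, gives
$$\Delta(K_{[T\setminus U]},K_{[T]})\geqslant|U|\qquad(U\subseteq T).\tag{A7}$$

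*Step 2: restoring components of large leverage.* Use coordinates in which $K_{[T]}=I$ and $K$ is diagonal with decreasing entries. Let the first block have order $\min(J,\nu)$. Step 1 shows that $K_{22}\preceq eI$. Choose $T'$, disjoint from $T$, to maximize $\log\det(K_{[T\cup T']})_{11}-|T'|$, and put $H=K_{[T\cup T']}$. By maximality and (A2),
$$\Delta(K_{[(T\cup T')\setminus U]},H)\geqslant|U|\qquad(U\subseteq T').\tag{A8}$$

For $j\notin T\cup T'$, maximality also gives
$$1+\mathrm{tr}\{H_{11}^{-1}\theta_j(K_j)_{11}\}\leqslant\det\{I+H_{11}^{-1}\theta_j(K_j)_{11}\}\leqslant e.$$
Summing over these $j$ shows that $\mathrm{tr}(H_{11}^{-1}K_{11})\leqslant eJ$. Write $H=I+M$, where $M\succeq0$ and $M_{22}\preceq2I$. By (A4),
$$H\succeq I+M/4\succeq\mathrm{diag}(H_{11}/8,\ I/2).$$
Consequently the $\min(J,\nu)$ largest eigenvalues of $H^{-1}K$ have sum at most $10eJ$.

*Step 3: the lower endpoint.* By (A7) and (A8), $\theta_j>0$ on $T\cup T'$. There are at most $3^J$ pairs $(T,T')$. For each pair that occurs, fix one parameter $\tilde\theta$ that produces it, and mark its matrices with a tilde.

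If $\theta$ produces the same pair, the triangle inequality through $K$ and $\Sigma_0$ shows that $\Delta(K_{[T]},\tilde K_{[T]})$ and $\Delta(H,\tilde H)$ are at most $J+2x\leqslant3x$. Apply Lemma A1 with $M_j=\theta_jK_j$ and $t_j=\tilde\theta_j/\theta_j$, first to $T$ using (A7) and then to $T'$ using (A8). Repeat with $\theta$ and $\tilde\theta$ interchanged. The four bounds add to
$$\sum_{j\in T\cup T'}|\log(\theta_j/\tilde\theta_j)|\leqslant124x.$$

Put $n_j=\lfloor\log(\theta_j/\tilde\theta_j)\rfloor$ and $\underline K=K_0+\sum_{j\in T\cup T'}\tilde\theta_je^{n_j}K_j$. Since $\sum_j|n_j|\leqslant125x$, the number of possible matrices $\underline K$ is at most
$$6^J\binom{\lfloor125x\rfloor+J}{J}\leqslant(Cx/J)^J.$$
Also $H/e\preceq\underline K\preceq K$.

*Step 4: the upper endpoint.* Given $\underline K$, let $\phi(\vartheta)$ be the sum of the $\min(J,\nu)$ largest eigenvalues of $\underline K^{-1}K(\vartheta)$. Steps 2 and 3 give $\phi(\theta)\leqslant10e^2J<74J$. The set $\{\vartheta\geqslant0:\phi(\vartheta)\leqslant74J\}$ is convex and compact, and it contains a strictly positive vector because $\phi(0)\leqslant J$.

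Let $\vartheta^*$ maximize $\prod_j\vartheta_j$ on this set; it depends only on $\underline K$. The first-order condition gives $\sum_j\theta_j/\vartheta_j^*\leqslant J$. Put $\bar\theta_j=\vartheta_j^*\lceil\theta_j/\vartheta_j^*\rceil$ and $\overline K=K(\bar\theta)$. The ceilings have sum at most $2J$, so there are at most $\binom{3J}{J}\leqslant8^J$ possibilities for $\overline K$. Finally, $K\preceq\overline K\preceq K+K(\vartheta^*)$, and hence $\Delta(\underline K,\overline K)\leqslant\phi(\bar\theta)\leqslant148J$. $\square$

The last lemma dominates the likelihood on an interval by finitely many normal densities.

**LEMMA A3.** *Let $x\geqslant a\geqslant J$. Suppose that $\mathcal A\subseteq[\underline K,\overline K]$ lies in an affine space of dimension at most $J$, that $\Delta(\underline K,\overline K)\leqslant a$, and that $\delta(\Sigma,\Sigma')\leqslant x$ on $\mathcal A$. Then there is a set $\mathcal N$ of at most $e^{Ca}(x/J)^{J/2}$ positive-definite matrices such that, for each $\Sigma\in\mathcal A$ and each $z$, some $\Sigma^*\in\mathcal N$ satisfies*
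$$f_\Sigma(z)\leqslant e^{Ca}f_{\Sigma^*}(z),\qquad\delta(\Sigma,\Sigma^*)\leqslant Ca.$$

*Proof.* Assume that $\mathcal A$ is nonempty. Take $\underline K=I$ and $\overline K$ diagonal with decreasing entries, with a first block of order $\min(J,\nu)$. Put $h=e^{a/J}\geqslant e$, so that $\overline K_{22}\preceq hI$, and let $\Gamma=\mathrm{diag}(\overline K_{11},0)$. For $\Sigma\in\mathcal A$, the matrix $\Sigma^+=\Sigma+\Gamma$ satisfies
$$I+\Gamma\preceq\Sigma^+\preceq h(I+\Gamma),\qquad\log\frac{\det\Sigma^+}{\det\Sigma}\leqslant\log\det(I+\Gamma)\leqslant2a.$$
Since $\Sigma^+\succeq\Sigma$, it follows that $f_\Sigma\leqslant e^af_{\Sigma^+}$ and, by (A1), that $\delta(\Sigma,\Sigma^+)\leqslant a$. The metric property then gives $\delta\leqslant9x$ on $\mathcal A^+=\mathcal A+\Gamma$.

Change coordinates again so that $\mathcal A^+\subseteq[I,hI]$. Write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. For $\Sigma_1,\Sigma_2\in\mathcal A^+$, (A1) gives
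$$\|\Sigma_2-\Sigma_1\|_{\mathrm F}^2\leqslant h^2\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_{\mathrm F}^2\leqslant8h^4\delta(\Sigma_1,\Sigma_2)\leqslant72h^4x.$$

On the linear space parallel to the affine space, use the norm $\|M\|_*=\max(8\|M\|,J^{-1/2}\|M\|_{\mathrm F})$. In this norm $\mathcal A^+$ has diameter at most $9h^2(x/J)^{1/2}$. Comparison of volumes provides a $1$-net of $\mathcal A^+$, contained in it, with at most $19^Je^{2a}(x/J)^{J/2}$ points. It also provides a $1/2$-net $\mathcal M$ of the unit ball, contained in the ball, with at most $5^J$ points.

Write $\Sigma^+=\Sigma_1+M$, with $\Sigma_1$ in the first net and $\|M\|_*\leqslant1$. Define
$$\bar M=\Sigma_1^{-1/2}M\Sigma_1^{-1/2},\qquad\zeta=\Sigma_1^{-1/2}z,\qquad\Phi(M)=\zeta'\bar M\zeta-\mathrm{tr}\,\bar M.$$
Because $\Sigma_1\succeq I$, we have $\|\bar M\|\leqslant1/8$ and $\|\bar M\|_{\mathrm F}^2\leqslant J$. The function $\Phi$ is linear, so its supremum on the unit ball is at most twice its maximum on $\mathcal M$. Hence $\Phi(M)\leqslant\Phi(2M^*)$ for some $M^*\in\mathcal M$. Put
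$$\Sigma^*=\Sigma_1^{1/2}(I-2\bar M^*)^{-1}\Sigma_1^{1/2},$$
and let $\mathcal N$ consist of these matrices as $\Sigma_1$ and $M^*$ range over their nets.

For $|u|\leqslant1/2$ we have $1-(1+u)^{-1}\leqslant u$ and $\log(1+u)\geqslant u-u^2$. Therefore
$$2\log\frac{f_{\Sigma^+}(z)}{f_{\Sigma_1}(z)}\leqslant\Phi(M)+J,\qquad2\log\frac{f_{\Sigma^*}(z)}{f_{\Sigma_1}(z)}\geqslant\Phi(2M^*)-4J.$$
Thus $f_\Sigma(z)\leqslant e^{a+5J/2}f_{\Sigma^*}(z)$. By (A1), both $\delta(\Sigma^+,\Sigma_1)$ and $\delta(\Sigma_1,\Sigma^*)$ are at most $2J$. The metric property gives $\delta(\Sigma,\Sigma^*)\leqslant Ca$. $\square$

### *Proof of Theorem 1*

First suppose that $K_0$ is positive-definite. For $q=1,2,\ldots$, let
$$\mathcal C^{(q)}=\{\Sigma\in\mathcal C:(q-1)d\leqslant\delta(\Sigma,\Sigma_0)<qd\}.$$
If $\Sigma\in\mathcal C^{(q)}$ and $K(\theta)\preceq\Sigma\preceq\kappa K(\theta)$, then (A3) bounds both $\Delta\{K(\theta),\Sigma_0\}$ and $\Delta\{\Sigma_0,K(\theta)\}$ by $J\log\kappa+2qd+2J\leqslant4qd$. By Lemma A2, $\mathcal C^{(q)}$ is covered by at most $(Cqd/J)^J$ intervals $[\underline K,\kappa\overline K]$. Each has $\Delta(\underline K,\kappa\overline K)\leqslant C_1d$, for an absolute constant $C_1\geqslant4$.

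Any two members of $\mathcal C^{(q)}$ have divergence at most $4qd$. Apply Lemma A3 to the part of $\mathcal C^{(q)}$ in each interval, with $a=C_1d$ and $x=qa$. Since $(d/J)^J\leqslant e^d$ and $J\leqslant d$, we obtain a nonrandom set $\mathcal N_q$ of at most $e^{Cd}q^{2d}$ matrices such that
$$\sup_{\Sigma\in\mathcal C^{(q)}}\ell(\Sigma)\leqslant Cd+\max_{\Sigma^*\in\mathcal N_q}\ell(\Sigma^*).$$

We need retain only those $\Sigma^*$ within divergence $Cd$ of some member of $\mathcal C^{(q)}$. For these, the metric property gives $\delta(\Sigma^*,\Sigma_0)\geqslant(q-1)d/2-Cd$. As $E\exp\{\ell(\Sigma^*)/2\}=\exp\{-\delta(\Sigma^*,\Sigma_0)/2\}$, the expectation in the theorem is at most
$$e^{Cd}\sum_{q\geqslant1}q^{2d}e^{qd/8-qd/4}\leqslant e^{Cd}\Big(\sum_{q\geqslant1}q^2e^{-q/8}\Big)^d\leqslant e^{C_0d},$$
where we used $d\geqslant1$.

If $K_0$ is singular, apply this bound to $\mathcal C+\eta I$, which has the same type with $K_0+\eta I$ in place of $K_0$. Let $\eta\downarrow0$, and use continuity in $\Sigma$ and Fatou's lemma. This completes the proof.

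### *Proof of Corollary 1*

Fix $x,\eta>0$. If $\delta(\Sigma,\Sigma')\leqslant x$, the Cauchy–Schwarz inequality gives $\int\min(f_\Sigma,f_{\Sigma'})\geqslant e^{-x}/2$. If also $|g_N(\Sigma)-g_N(\Sigma')|>2\eta$, then for any estimator the probabilities of an error above $\eta$ under $\Sigma$ and under $\Sigma'$ sum to at least $e^{-x}/2$. By hypothesis, $\mathcal C_N$ therefore contains no such pair for large $N$. For these $N$, Theorem 1 gives
$$\mathrm{pr}\{|g_N(\hat\Sigma)-g_N(\Sigma_0)|>2\eta\}\leqslant\mathrm{pr}\{\delta(\hat\Sigma,\Sigma_0)>x\}\leqslant e^{C_0d-x/8},$$
uniformly in $\Sigma_0$. Now let $x\to\infty$.

### *Proof of Theorem 2*

We first express prediction error through likelihood ratios. Put $A=\Sigma^{-1}$, $A_0=\Sigma_0^{-1}$, $\bar\Sigma=(\Sigma+\Sigma_0)/2$ and
$$\psi(\Sigma)=z'(A-A_0)\{(A+A_0)/2\}^{-1}(A-A_0)z.$$
Simultaneous diagonalization shows that the matrix of this quadratic form is $2(A+A_0-2\bar\Sigma^{-1})$. Hence
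$$\psi(\Sigma)=8\ell(\bar\Sigma)-4\ell(\Sigma)+4\delta(\Sigma,\Sigma_0).\tag{A9}$$

Write $\ell_s$, $\delta_s$ and $\psi_s$ for the values of $\ell(\Sigma)$, $\delta(\Sigma,\Sigma_0)$ and $\psi(\Sigma)$ at $\hat\Sigma_s$. At this matrix, $A$ and $A_0$ are both at most $\sigma^{-2}I$, so
$$\|\hat\mu_{(s)}-\tilde\mu\|^2=\sigma^4\|(A-A_0)z\|^2\leqslant\sigma^2\psi_s.\tag{A10}$$

Define
$$\xi_s=\sup_{\Sigma\in\mathcal C_s}\{\ell(\Sigma)+\delta(\Sigma,\Sigma_0)/4\},\qquad\bar\xi_s=\sup_{\Sigma\in\mathcal C_s}\ell(\bar\Sigma),\qquad Y=\sum_s(e^{\xi_s/2}+e^{\bar\xi_s/2})e^{-a_s/4}.$$
The set $(\mathcal C_s+\Sigma_0)/2$ has the same type as $\mathcal C_s$. Theorem 1 therefore gives $E(Y)\leqslant e^\Psi$. In particular $Y$ is finite almost surely, and so is the denominator in (4).

Both $\xi_s$ and $\bar\xi_s$ are at most $2\log Y+a_s/2$, and $\delta_s\leqslant4(\xi_s-\ell_s)$. Put $v_s=a_s-\ell_s$. Using (A9) and $a_s\geqslant0$, we obtain
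$$\delta_s\leqslant8\log Y+4v_s,\qquad\psi_s\leqslant48\log Y+20v_s.\tag{A11}$$

Since $\hat w_s$ is proportional to $e^{-v_s}$, for every fixed index $t$ we have
$$\sum_s\hat w_se^{v_s/2}=\frac{\sum_se^{-v_s/2}}{\sum_se^{-v_s}}\leqslant Ye^{v_t}.\tag{A12}$$
By Jensen's inequality, $\sum_s\hat w_sv_s\leqslant2\log Y+2v_t$. Convexity of the squared norm, (A10) and (A11) now give
$$\sigma^{-2}\|\hat\mu(\hat w)-\tilde\mu\|^2\leqslant88\log Y+40v_t.$$
Finally, $E(\log Y)\leqslant\Psi$. Also $E(v_t)\leqslant a_t+\mathrm{KL}_t$, because $\ell_t\geqslant\ell(\Sigma)$ for every $\Sigma\in\mathcal C_t$. Taking expectations, using (2) and minimizing over $t$ completes the proof.

### *Proof of Corollary 2*

Let $\mu^\circ=E(\mu\mid y)$, computed at the true parameters. The error $u=\mu-\mu^\circ$ is independent of $y$ and is normal, with mean zero and covariance at most $\sigma^2I$. With $V=\mathrm{cov}(y)$,
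$$R_0-E\|u\|^2=\sigma^4\mathrm{tr}(V^{-1}-F\Sigma_0^{-1}F')\in[0,p\sigma^2],$$
because the matrix in the trace is nonnegative-definite, has rank $p$ and is at most $\sigma^{-2}I$.

Let $\Pi$ project onto the span of $\hat\mu_{(s)}-\mu^\circ$ $(s\leqslant S')$. It is a function of $y$, so $E\|\Pi u\|^2\leqslant S'\sigma^2$. Moreover $L(w)\geqslant\|u\|^2-\|\Pi u\|^2$ for every $w\in\mathcal W$. Together with Theorem 2, this proves the inequality.

Under the stated growth condition, $\mathrm{var}(\|u\|^2)\leqslant2\sigma^2R_0$ implies that $\inf_wL(w)\geqslant R_0\{1-o_p(1)\}$. The nonnegative difference $L(\hat w)-\inf_wL(w)$ is $o_p(R_0)$ by Markov's inequality, and the convergence follows.

### *Proof of Theorem 3*

By rescaling, take $\sigma^2=1$. Relations (A9), (A11) and (A12) hold for the enlarged sets $\mathcal C_s$. Put $B_0=a_{s_0}+\Psi$, which is at least $C_0d_{s_0}\geqslant1$. Since candidate $s_0$ is correct, $v_{s_0}\leqslant a_{s_0}$. By (A11), Jensen's inequality and (A12),
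$$\sum_s\hat w_se^{(\psi_s+\delta_s)/104}\leqslant Y^{56/104}\Big(\sum_s\hat w_se^{v_s/2}\Big)^{48/104}\leqslant Ye^{a_{s_0}}.$$
Given the data, draw an index $s$ with probabilities $\hat w_s$, and let $\Omega=\psi_s+\delta_s\geqslant0$. Then $E(e^{\Omega/104})\leqslant e^{B_0}$. Since $m\geqslant832B_0$, it follows that
$$E(e^{8\Omega/m})\leqslant e,\qquad\{E(\Omega^4)\}^{1/4}\leqslant CB_0.\tag{A13}$$

Write $\tau=\hat\tau_s$, $\tau_+=\max(1,\tau)$ and $A=\hat\Sigma_s^{-1}$. Contrasts orthogonal to the columns of $Z$ and $Z_{(s)}$ show that $\tau$ is an eigenvalue of $\Sigma_0^{-1}\hat\Sigma_s$ with multiplicity at least $m$. Thus $m\varphi(\tau)\leqslant\delta_s$, and (A1) gives
$$\tau_+\leqslant4e^{2\delta_s/m},\qquad(\tau-1)^2\leqslant8\tau_+^2\delta_s/m.$$

Since $(A+A_0)/2\preceq\max(1,\tau^{-1})I$, we also have $\tau^2\|(A-A_0)z\|^2\leqslant\tau_+^2\psi_s$. Therefore
$$\|\hat\mu_{(s)}-\tilde\mu\|^2=\|\tau(A-A_0)z+(\tau-1)A_0z\|^2\leqslant256\,e^{4\Omega/m}\,\Omega\,(1+\|A_0z\|^2/m).$$

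The vector $A_0z$ is normal with mean zero and covariance at most $I$, so the last factor has $L_4$ norm at most $CN/m$. Hölder's inequality with exponents $2,4,4$ and (A13) bound the expectation of the display by $CB_0N/m$. Convexity and (2) complete the proof.
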